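# Optimal Order of the Nonuniform Stability Constant in Constrained 1-Bit Compressed Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained 1-bit compressed sensing (CS) recovers $x\in\mathbb R^n$ from $m$ exact signs and $l$ linear measurements. We determine how small $C_1$ can be in the estimate $\|x-\hat x\|_2\le C_1\sigma_k(x)_p$, when the matrices are random and nonadaptive and each fixed signal must be recovered with probability $9/10$. Let $0<p\le1$, $p\ne2/3$ and $l>k$. Let $m\le n$ exceed an explicit threshold, which has order $l\log(en/l)$ when $l\ge2k$. Up to factors depending only on $p$, the best constant is

$$\left(\frac{\log(en/m)}{m}\right)^{1/p-1/2}+\frac{l^{5/2}}{m\,(l-k)^{1+1/p}}.$$

The lower bound holds for all matrices and decoders. The upper bound is attained by a polynomial-time decoder that tolerates noise in the linear measurements. Thus $k+1$ linear measurements already allow the signs to drive the constant down. We also show that no number of signs can do this if $l\le k$, or if one pair of matrices must serve all signals.

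## 1. Introduction

Compressed sensing (CS) reconstructs a nearly sparse vector $x\in\mathbb R^n$ from $b=Bx$, where $B\in\mathbb R^{l\times n}$, typically by solving

$$\min\|z\|_1,\quad\text{s.t. } Bz=b. \tag{1}$$

A reconstruction is stable if its error is bounded by a multiple of $\sigma_k(x)_p$, the $l_p$-distance from $x$ to the $k$-sparse vectors [1, 2]. For $0<p\le1$, the best multiple valid for all signals is governed by the Gelfand width of the $l_p$-ball, which has order $(\log(en/l)/l)^{1/p-1/2}$ when it is small [3]. Randomized counterparts are studied in [4].

In 1-bit CS only signs are recorded [5]. Lian, Zhou, Tang, and Sun [6] combined the two kinds of data in the model

$$\operatorname{sign}(Ax)=y,\qquad\|b-Bx\|_2\le\epsilon, \tag{2}$$

where $A\in\mathbb R^{m\times n}$ and $\operatorname{sign}(0)=0$. For $p=1$ they sought a normalized form of the estimate

$$\|x-\hat x\|_2\le C_1\sigma_k(x)_p+C_2\epsilon. \tag{3}$$

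(Multiplying the right side by $2/\|x\|_2$ bounds the distance between the normalized vectors.) Their error bound for $l_1$-minimization assumes a restricted weak range space property and involves a Robinson constant, which is not estimated. They proposed $p\in(0,1)$ as a further problem. This leaves open the question that motivates the model: how much stability do the signs add?

Results on signs alone do not answer it, because they contain an additive error, of order at least $k/m$ even for sparse signals [7]. For a fixed unit vector, Nakos [8] bounds the error by $C\sigma_k(x)_2$ plus an additive term, and Chen and Maleki [9] obtain $C\sigma_k(x)_2+\tilde O(k/m)$. On $l_p$-balls the latter gives the rate $m^{-(2-p)/(2+p)}$ up to logarithms, which is also the optimal uniform rate for Gaussian matrices [10]. Algorithms for mixed data appear in [11, 12]. To our knowledge, no earlier result gives (3) with a constant $C_1$ that decreases with $m$ while $l$ stays fixed.

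Such a result is impossible if one pair $(A,B)$ must serve all signals (Proposition 3). We therefore allow random matrices and require (3) for each fixed signal with probability $9/10$. Let $\Gamma_p$ denote the best $C_1$ in this sense. For $l>k$, put $d=l-k$ and $\lambda=l/d$, and assume

$$C_0\left[l\log(en/l)+l\lambda^2\log(2\lambda)\right]\le m\le n, \tag{4}$$

where $C_0$ depends only on $p$. Our main result is that, for $0<p\le1$ and $p\ne2/3$,

$$\Gamma_p\asymp\left(\frac{\log(en/m)}{m}\right)^{1/p-1/2}+\frac{l^{5/2}}{m\,(l-k)^{1+1/p}}. \tag{5}$$

Under (4), this has three consequences.

1. If $p>2/3$ and $l\ge2k$, the first term dominates. The constant then has the order of the Gelfand width for $m$ *exact* measurements, although only $2k$ measurements need be exact.
2. If $p<2/3$, $l\ge2k$ and $m\ge l(\log(en/l))^{(2-p)/(2-3p)}$, the constant has order $l^{3/2-1/p}/m$. In this range the gains from the two kinds of measurement multiply.
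3. If $l=k+1$, the second term has order $k^{5/2}/m$. In contrast, $\Gamma_p\ge c\sqrt k$ for every $m$ when $l\le k<n$.

The decoder is not $l_1$-minimization. It uses the signs to find a subspace of small dimension close to $x$, and the linear measurements to locate $x$ in that subspace. Several ingredients are borrowed:

- hashing with random signs [13], and repeated halving of the unresolved coordinates [14, 15];
- heavy-tailed weights [16];
- threshold comparisons [17] and sparse sign measurements [8, 18];
- for the lower bounds, cell counting [7] and a Gaussian channel argument [19].

The new points are that the thresholds come from a linear form that misses the large entries of $x$, that the subspace can be given dimension as small as $k+1$, and that the resulting dependence on $l-k$ is optimal.

We use the following notation. Throughout, $k,l\ge1$, $0<p\le1$, and

$$\alpha=1/p,\qquad\beta=\alpha-1/2\ge1/2,\qquad\theta=1/100.$$

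The constants $c,C$ and those implied by $\lesssim,\asymp$ depend only on $p$. We write $[N]=\{1,\dots,N\}$, and $\mathbb R^S$ for the vectors supported on $S$. The $j$th largest modulus of an entry of $x$ is $x_{[j]}$, taken to be zero beyond the length of $x$. Thus $\sigma_k(x)_p^p=\sum_{j>k}x_{[j]}^p$. A hash into $q$ buckets is a uniformly random map $h:[N]\to[q]$. Random objects are independent unless stated otherwise.

## 2. Reformulation and Approximation of the Sign Constraints

Fix $x\in\mathbb R^N$. Given a vector $g$, call $\rho=|g^Tx|$ a *reference*. The signs of $g^Tx$ and $(a\pm\tau g)^Tx$ determine the sign of $a^Tx-\tau\rho$. We call this a *comparison*; it costs at most three rows of $A$.

For $R,\Delta>0$, a fixed list of $O(1+R/\Delta)$ comparisons decides whether $|a^Tx|\le R\rho$. If this holds, the list also yields a number $Q$ with

$$|a^Tx-\rho Q|\le\Delta\rho. \tag{6}$$

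The value of $\rho$ remains unknown, and $\rho=0$ is allowed.

For an integer $r\ge1$, define

$$\rho_{k,r}(x)=\max_{s\in\{r,2r,4r,\dots\}}s^\alpha x_{[k+s]}\le\sigma_k(x)_p.$$

A reference is *admissible* if $\rho\ge\rho_{k,r}(x)$. Let $D_s$ index the $k+s-1$ largest entries of $x$. If $\rho$ is admissible and $s=2^jr$, then summing over dyadic blocks gives

$$|x_i|\le\rho s^{-\alpha}\quad(i\notin D_s),\qquad\|x_{D_s^c}\|_2^2\le2\rho^2s^{-2\beta}. \tag{7}$$

**Lemma 1.** *There is a random vector $g$, whose law does not depend on $x$, such that*

$$\rho_{k,r}(x)\le|g^Tx|\le C\sigma_k(x)_p$$

*has probability at least $1-\theta$ if $r=2400k$, and at least $r/(32k)$ if $r\le k$.*

*Proof.* Let $0<\gamma<r/k$. Take independent variables $Z_i$ with $\mathbb P(Z_i=0)=1-\gamma/r$ and $\mathbb P(Z_i\ge s^\alpha)=\gamma/s$ for all real $s\ge r$. Then $\mathbb P(Z_i>t)\le\gamma t^{-p}$ for every $t>0$. Put $g_i=Z_i\xi_i/\eta$, where the $\xi_i$ are standard Gaussian and $0<\eta<1$.

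With probability at least $1-k\gamma/r$, the vector $g$ vanishes on the $k$ largest entries of $x$. This settles the case $\sigma:=\sigma_k(x)_p=0$ for the parameters chosen below, so let $\sigma>0$. The sum $Y=\sum Z_i\xi_ix_i$ over the remaining entries is independent of that event.

Suppose that $\rho_{k,r}(x)>0$ is attained at $s$. With probability at least $1-e^{-\gamma}$, one of the entries of ranks $k+1,\dots,k+s$ has $Z_i\ge s^\alpha$. Given $Z$, the variable $Y$ is then Gaussian with standard deviation at least $\rho_{k,r}(x)$. Hence

$$\mathbb P\big(|Y|\ge\eta\rho_{k,r}(x)\big)\ge(1-e^{-\gamma})(1-\eta).$$

This is trivial if $\rho_{k,r}(x)=0$. Next, Chebyshev's inequality conditional on $Z$ gives

$$\mathbb P(|Y|>t\sigma)\le\sum_i\mathbb E\min\left\{1,\frac{Z_i^2x_i^2}{t^2\sigma^2}\right\}\le\sum_i\gamma\left(\frac{|x_i|}{t\sigma}\right)^p\int_0^12v^{1-p}\,dv\le2\gamma t^{-p}.$$

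The required event, with $C=t/\eta$, therefore has probability at least

$$(1-k\gamma/r)\left[(1-e^{-\gamma})(1-\eta)-2\gamma t^{-p}\right].$$

Take $(\gamma,\eta,t^p)=(6,1/400,4800)$ in the first case and $(r/(2k),1/2,16)$ in the second. □

The next lemma approximates $x$ outside a small set, up to the single unknown factor $\rho$.

**Lemma 2.** *Let $p\ne2/3$, $K=2^Jr\ge k$ and $\delta>0$. Assume that $N\le K$ or $\delta\ge K^{-\beta}$. There is a random nonadaptive list of at most*

$$C\left[K\log(e+N/K)+k(J+1)^3+\delta^{-1}\big(kr^{-\beta}+r^{1-\beta}+K^{1-\beta}\big)\right] \tag{8}$$

*comparisons from which one computes a set $S$ with $|S|\le k+2r-2$ and a vector $u\in\mathbb R^{S^c}$. For every $x$ and every admissible $\rho$, with probability at least $1-\theta$,*

$$\|(x-\rho u)_{S^c}\|_2\le C\delta\rho. \tag{9}$$

*Proof.* We maintain a set $S$ of unresolved indices and a vector $u\in\mathbb R^{S^c}$, starting with $u=0$. Write $f=(x-\rho u)_{S^c}$.

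*Step 1. Finding the initial set.* If $N\le K$, take $S=[N]$. Otherwise, hash into $100K$ buckets and form the bucket sums of $x$ with independent standard Gaussian weights. Call a bucket *loud* if its sum exceeds $\tau\rho$ in modulus, where $\tau=10K^{-\alpha}$. Repeat this $R\ge4$ times. Let $S$ consist of the indices whose bucket is loud at least $R/2$ times.

An index $i\notin D_K$ shares its bucket with $D_K$ with probability at most $1/50$. By (7), the contribution of $D_K^c$ to its bucket has second moment at most $1.02\rho^2K^{-2\alpha}$. The bucket is therefore loud with probability at most $1/25$, and $\mathbb P(i\in S)\le(2/5)^R$.

Choose $R\lesssim\log(e+N/K)$ with $N(2/5)^R\le\theta K/4$. Then $|S\setminus D_K|<K$, and hence $|S|\le k+2K-2$, except with probability $\theta/4$. If $S$ is larger than this, declare failure.

If $x_i\ne0$, its bucket fails to be loud with probability at most $\tau\rho/|x_i|$. Thus $\mathbb P(i\notin S)\le(4\tau\rho/|x_i|)^{R/2}$, and $x_i^2\,\mathbb P(i\notin S)\le16\tau^2\rho^2$. Using this on $D_K$ and (7) elsewhere, we obtain

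$$\mathbb E\|f\|_2^2\le C\rho^2K^{-2\beta}\le C\delta^2\rho^2. \tag{10}$$

*Step 2. Reducing the set.* For $j=J-1,\dots,0$, put

$$s=2^jr,\qquad w_j=w\big(1+\min\{j,J-1-j\}\big)^2,\qquad q=w_j(k+s),$$

where $w$ is a large absolute integer. Note that $\sum_j1/w_j\le4/w$. Round $j$ starts with $|S|\le k+4s-2$ and must end with $|S|\le k+2s-2$.

Take a fresh hash $h$ into $q$ buckets and fresh random signs $\omega_i$. Apply (6) to every sum $Y_v=\sum_{h(i)=v}\omega_ix_i$, with range $2s^{-\alpha}$ and step $\Delta=\delta/\sqrt{sw_j}$. Denote the outputs by $Q_v$. These comparisons do not depend on $S$.

Call $i\in S$ *readable* if it is the only element of $S$ in its bucket and $|Y_{h(i)}|\le2s^{-\alpha}\rho$. Let $t=|S|-(k+2s-2)\le2s$. If $t\le0$, do nothing. If there are fewer than $t$ readable indices, declare failure. Otherwise choose $t$ of them, set

$$u_i=\omega_i\Big(Q_{h(i)}-\sum_{i'\notin S,\ h(i')=h(i)}\omega_{i'}u_{i'}\Big)$$

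for each, and then remove them from $S$.

Condition on the earlier rounds and let $i\in S\setminus D_s$. It shares its bucket with another element of $S\cup D_s$ with probability at most $5/w_j$. By (7), the other indices outside $D_s$ contribute more than $\rho s^{-\alpha}$ in modulus with probability at most $2/w_j$. Hence $i$ is unreadable with probability at most $7/w_j$.

Put $a=|S\setminus D_s|\ge t+s-1$. Failure requires at least $a-t+1$ unreadable indices in $S\setminus D_s$. Since $a-t+1\ge s>(t-1)/2$, this number is at least $a/3$. By Markov's inequality, the round fails with probability at most $21/w_j$. For large $w$, these probabilities sum to at most $\theta/4$.

*Step 3. Bounding the error.* For $i\in S$, let $E_i=\sum_{h(i')=h(i)}\omega_{i'}f_{i'}$. Its conditional second moment is $\|f\|_2^2/q$. Every newly resolved index satisfies

$$\rho u_i-x_i=\omega_i\big(\rho Q_{h(i)}-Y_{h(i)}+E_i\big).$$

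Therefore $\|f_{\rm new}\|_2^2\le\|f\|_2^2+2\sum_{i\in S}E_i^2+4s\Delta^2\rho^2$. Since $|S|/q\le4/w_j$,

$$\mathbb E\|f_{\rm new}\|_2^2\le(1+8/w_j)\,\mathbb E\|f\|_2^2+4\delta^2\rho^2/w_j.$$

Here $f$ is frozen after a failure, and the output in that case is $S=\emptyset$, $u=0$. With (10), the final second moment is at most $C\delta^2\rho^2$. Markov's inequality gives (9).

*Step 4. Counting the comparisons.* The rounds use at most

$$C\sum_jw_j(k+s)+C\delta^{-1}\sum_jw_j^{3/2}\big(ks^{-\beta}+s^{1-\beta}\big)$$

comparisons. The sequences $s$, $s^{-\beta}$ and $s^{1-\beta}$ are geometric with ratio different from 1, because $\beta\ne1$. The weights grow only polynomially with the distance from either end. Each of these three weighted sums is thus bounded by a multiple of its end terms. Also $\sum_jw_j\lesssim(J+1)^3$. This proves (8). □

We use Lemma 2 in two ways. The first works in any dimension and leaves $O(k)$ free parameters.

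**Proposition 1.** *Let $p\ne2/3$, $K\ge k$ and $\delta\ge K^{-\beta}$. From*

$$O\big(K\log(e+N/K)+k^{1-\beta}/\delta\big)$$

*random nonadaptive signs one can compute $S$ with $|S|\le4801k$ and $u\in\mathbb R^{S^c}$ such that, for each $x$, with probability at least $1-2\theta$,*

$$\operatorname{dist}(x,\mathbb R^S+\mathbb Ru)\le C\delta\sigma_k(x)_p.$$

*Proof.* Take $r=2400k$ and the reference of Lemma 1. Round $K$ up to the form $2^Jr$ and apply Lemma 2. In (8), we have $k(J+1)^3\lesssim K$ and $\delta^{-1}K^{1-\beta}\le K$. □

The second works in a small dimension and leaves as few as $k+1$ free parameters.

**Proposition 2.** *Let $p\ne2/3$, $r\le k$, $\kappa=k/r$, $N\lesssim\kappa k$ and $\delta>0$. From*

$$O\big(k\kappa^2\log(2\kappa)+\kappa kr^{-\beta}/\delta\big)$$

*random nonadaptive signs one can compute a subspace $W$ with $\dim W\le k+2r-1$ such that, for each $x$, with probability at least $1-2\theta$,*

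$$\operatorname{dist}(x,W)\le C\delta\sigma_k(x)_p.$$

*Proof.* Draw $L=\lceil32\kappa\log(1/\theta)\rceil$ references from Lemma 1. With probability at least $1-\theta$, one of them is admissible and at most $C\sigma_k(x)_p$.

A reference $\rho$ is admissible exactly when, for every $s=2^jr\le N$, fewer than $k+s$ entries exceed $\rho s^{-\alpha}$ in modulus. Testing all references in this way takes $O(k\kappa^2\log(2\kappa))$ comparisons. Another $O(L^2)$ comparisons put them in order. Select the smallest admissible reference, or output $W=\{0\}$ if there is none.

For every reference, also take the measurements of Lemma 2, with the least $K=2^Jr\ge\max\{N,k\}$. Their randomness is independent of the selection. The output $(S,u)$ for the selected reference therefore satisfies (9) with probability at least $1-\theta$. Put $W=\mathbb R^S+\mathbb Ru$.

We have $K\lesssim\kappa k$ and $k(J+1)^3\lesssim\kappa k$. If $\beta>1$, then $K^{1-\beta}\le r^{1-\beta}\le kr^{-\beta}$. If $1/2\le\beta<1$, then

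$$K^{1-\beta}\lesssim k^{1-\beta}\kappa^{1-\beta}\le k^{1-\beta}\kappa^{\beta}=kr^{-\beta}.$$

Each of the $L$ runs thus costs $O(\kappa k+kr^{-\beta}/\delta)$ signs. □

## 3. Stability Analysis

**Definition 1** (nonuniform stability constant). A *scheme* is a jointly distributed random triple consisting of $A\in\mathbb R^{m\times n}$, $B\in\mathbb R^{l\times n}$ and a measurable decoder $(\operatorname{sign}(Ax),Bx)\mapsto\hat x$. Its law does not depend on $x$, and no rank condition is imposed. The constant $\Gamma_p=\Gamma_p(n,k,l,m)$ is the infimum of the numbers $C_1$ for which some scheme satisfies

$$\mathbb P\big(\|x-\hat x\|_2\le C_1\sigma_k(x)_p\big)\ge9/10\qquad\text{for every }x\in\mathbb R^n. \tag{11}$$

The null space argument of [2] shows why randomness is needed.

**Proposition 3.** *Let $l<n$. If fixed matrices and a fixed decoder satisfy $\|x-\hat x\|_2\le C_1\sigma_k(x)_p$ for all $x$, then $C_1\ge\frac13(l+1)^{-\beta}$, whatever $m$ is.*

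*Proof.* Take a nonzero $(l+1)$-sparse vector $h\in\ker B$. The signals $h$ and $2h$ produce the same data. Hence $\|h\|_2\le3C_1\|h\|_p\le3C_1(l+1)^\beta\|h\|_2$. □

For the lower bounds on $\Gamma_p$ we need the following estimate.

**Lemma 3.** *Let $x=D\xi$, where $D$ is invertible and $\xi$ is standard Gaussian. Let $E$ be a subspace of dimension $a\ge1$ on which $\|h\|_2\ge\eta\|D^{-1}h\|_2$. Write $\xi=\xi'+\xi''$ with $\xi'\in F=D^{-1}E$ and $\xi''\perp F$. If $\hat x$ depends only on $\xi''$ and on the signs of at most $\mu$ fixed linear forms in $x$, then*

$$\mathbb P\left(\|x-\hat x\|_2\le\frac{\eta a^{3/2}}{50(\mu+a)}\right)\le\frac1{10}.$$

*Proof.* Condition on $\xi''$. Project $\hat x$ onto the affine space $D\xi''+E$, which contains $x$, and write the projection as $D(\xi''+\psi)$ with $\psi\in F$. Then $\|x-\hat x\|_2\ge\eta\|\xi'-\psi\|_2$.

At most $\mu$ affine hyperplanes cut $F$ into at most $(e(\mu+a)/a)^a$ open cells, and $\psi$ is constant on each cell. A ball of radius $t$ in $F$ has Gaussian measure at most $(t\sqrt{e/a})^a$. For $t=a^{3/2}/(50(\mu+a))$, the product of these bounds is $(e^{3/2}/50)^a\le1/10$. □

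**Theorem 1.** *Let $0<p\le1$.*

*(i) If $l\le k<n$, then $\Gamma_p\ge c\sqrt k$ for every $m$.*

*(ii) If $k<l\le n/2$, $d=l-k$ and $\lambda=l/d$, then for every $m$,*

$$\Gamma_p\ge c\,\frac{\lambda^{5/2}d^{1-\beta}}{m+l\lambda}.$$

*(iii) If $l\le n/2$ and $l\log(en/l)\le m\le n$, then $\Gamma_p\ge c\,(\log(en/m)/m)^\beta$.*

*Proof.* Suppose that (11) holds. It then holds for any random signal independent of the scheme.

*Step 1. The signal for (i) and (ii).* Put $d=\tau=1$ in case (i), and $\tau=2d$ in case (ii). Let $N=k+\tau\le n$ and $\nu=\tau/N$. We use signals supported on $[N]$ and restrict all rows to these coordinates.

Choose a uniformly random set $T\subset[N]$ of size $\tau$. Let $x=D\xi$, where $D$ is diagonal with entries 1 on $T$ and $M$ elsewhere. We shall let $M\to\infty$. Since $\sigma_k(x)_p\le\|\xi_T\|_p$ and $\mathbb E\|\xi_T\|_p^p\le\tau$,

$$\mathbb P\big(\|x-\hat x\|_2\le C_1(10\tau)^\alpha\big)\ge8/10\qquad\text{for every }M. \tag{12}$$

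*Step 2. Two properties of $T$.* Fix a realization of the scheme and a $d$-dimensional subspace $E_0\subset\ker B$. The quadratic form $h\mapsto\|h_T\|_2^2$ on $E_0$ has expected trace $d\nu$. With probability at least $9/10$, its trace is at most $10d\nu$. There is then a subspace $E\subset E_0$ of dimension at least $d/2$ on which $\|h_T\|_2^2\le20\nu\|h\|_2^2$. For large $M$,

$$\|h\|_2\ge(21\nu)^{-1/2}\|D^{-1}h\|_2\qquad(h\in E). \tag{13}$$

Call a row of $A$ *inner* if it is supported in $T$. A row with at least two nonzero entries is inner with probability at most $\nu^2$, and it is never inner in case (i). The signs of the other inner rows are determined by $\operatorname{sign}(x_T)$. Thus, with probability at least $9/10$, the signs of all inner rows are determined by at most $\mu$ signs of linear forms. Here $\mu=1$ in case (i) and $\mu=\tau+10m\nu^2$ in case (ii).

*Step 3. Passing to the limit.* Fix $T$ with both properties, and put

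$$t_0=\frac{(21\nu)^{-1/2}(d/2)^{3/2}}{50(\mu+d)}.$$

We claim that

$$\limsup_{M\to\infty}\mathbb P(\|x-\hat x\|_2\le t_0)\le1/10. \tag{14}$$

Whenever Lemma 3 is applied to a subspace of $\ker B$, the vector $Bx$ is a function of $\xi''$. If some nonzero $h\in E$ vanishes on $T$, apply the lemma to the line $\mathbb Rh$, with $\eta=M$ and all $m$ signs. This gives (14).

Otherwise $h\mapsto h_T$ is injective on $E$. Let $F=D^{-1}E$, and let $P_F$ be the orthogonal projection onto $F$. For a row $v$ that is not inner, $\|Dv\|_2\to\infty$, whereas

$$\|P_FDv\|_2=\max_{0\ne h\in E}\frac{|v^Th|}{\|D^{-1}h\|_2}\le\max_{0\ne h\in E}\frac{|v^Th|}{\|h_T\|_2}$$

stays bounded. Hence $\operatorname{sign}(v^Tx)=\operatorname{sign}(v^TD\xi'')$ with probability tending to 1. So, with probability tending to 1, $\hat x$ agrees with an estimator that depends only on $\xi''$ and on $\mu$ signs. Lemma 3 and (13) give (14).

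Average over $T$ and the scheme, using the reverse Fatou lemma. The limit superior in (14) is then at most $3/10$. By (12), $C_1>t_0(10\tau)^{-\alpha}$. In case (i) we have $\nu=1/(k+1)$, which proves (i). In case (ii) we have $\nu\le2/\lambda$, so

$$C_1\ge c\,\frac{\sqrt\lambda\,d^{3/2-\alpha}}{d+m\lambda^{-2}}=c\,\frac{\lambda^{5/2}d^{1-\beta}}{m+l\lambda}.$$

*Step 4. Proof of (iii).* Put $L=\log(en/m)$ and $C'=16+4\alpha$. The hypothesis implies $l\le m/L$.

First suppose that $n/m\le4000C'^2$. Let $x$ be standard Gaussian in $\mathbb R^n$. Lemma 3 with $E=\ker B$ shows that the error exceeds $c\sqrt n$ with probability at least $9/10$. Also $\|x\|_p\le(10n)^\alpha$ with probability at least $9/10$. Hence $C_1\ge cn^{-\beta}\ge c(L/m)^\beta$.

Otherwise put $s=\lceil C'm/L\rceil$ and $q=\lfloor n/s\rfloor$. Then $q\ge1000$ and $\log(2q)\ge L/2$. Take $s$ disjoint blocks of length $q$. Let $z$ equal an independent uniformly random signed coordinate vector in each block. Set $x=z+q^{-\alpha}\xi$, where $\xi$ is standard Gaussian on these blocks. We have

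$$\mathbb E\|x\|_p^p\le2s,\qquad\mathbb E\|x-z\|_2^2\le s/1000.$$

Suppose that $C_1(20s)^\alpha\le\sqrt s/10$. Then $\|\hat x-z\|_2\le\sqrt s/5$ with probability at least $7/10$. Round each block of $\hat x$ to the nearest signed coordinate vector. A wrong block contributes at least $1/2$ to $\|\hat x-z\|_2^2$, so at most $s/4$ blocks are wrong on this event.

Now fix the scheme. Restrict the rows of $B$ to the blocks and replace them by an orthonormal basis of their span. Since $z$ has covariance $q^{-1}I$, the Gaussian entropy bound gives

$$I\big(z;\operatorname{sign}(Ax),Bx\big)\le m\log3+\tfrac l2\log(1+q^{2\alpha-1})\le m\log3+\alpha l\log(2q).$$

The probability that $z$ agrees with a given word in at least $3s/4$ blocks is at most $2^s(2q)^{-3s/4}\le(2q)^{-s/2}$. By Fano's inequality, the probability of at most $s/4$ wrong blocks is at most

$$\frac{m\log3+\alpha l\log(2q)+\log2}{(s/2)\log(2q)}\le\frac{8m}{sL}+\frac{2\alpha l}{s}\le\frac12.$$

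This is a contradiction. Hence $C_1\ge cs^{-\beta}\ge c(L/m)^\beta$. □

The upper bound uses a standard fact about least squares.

**Lemma 4.** *Let $G$ have $a$ rows and independent $N(0,1/a)$ entries. Fix a vector $v$ and a subspace $W$ of dimension $w\le a$, and put $\mu=a/(a-w+1)$. Let $\Lambda b$ be the minimizer of $\|Gz-b\|_2$ over $z\in W$. With probability at least $1-\theta$,*

$$\|\Lambda Gv-v\|_2\le C\sqrt\mu\,\operatorname{dist}(v,W),\qquad\|\Lambda\|_{2\to2}\le C\mu.$$

*Proof.* Assume $w\ge1$, and let $f=v-P_Wv$. Then $\Lambda Gv-v=\Lambda Gf-f$, and $Gf$ is independent of $G|_W$.

Let $X$ be the standard Gaussian $a\times w$ matrix representing $\sqrt a\,G|_W$. The reciprocal of a diagonal entry of $(X^TX)^{-1}$ is the squared distance from one column to the span of the others. By rotation invariance, $\|\Lambda Gf\|_2^2$ is therefore distributed as $\|f\|_2^2\,\chi_w^2/\chi_{a-w+1}^2$. This gives the first bound.

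For $w\ge2$ and $t\ge1$, Proposition A.3 of [20] implies

$$\mathbb P\left(\|X^\dagger\|_{2\to2}\ge\frac{te\sqrt a}{a-w+1}\right)\le t^{-(a-w+1)}.$$

For $w=1$, we have $\|X^\dagger\|_{2\to2}^{-2}\sim\chi_a^2$. Both cases give the second bound. □

**Theorem 2.** *Let $0<p\le1$, $p\ne2/3$, $l>k$, $d=l-k$ and $\lambda=l/d$. Assume (4) with $C_0$ sufficiently large. There is a scheme with a polynomial-time decoder and with $\mathbb E\|Bz\|_2^2\le2\|z\|_2^2$ for all $z$, which has the following property. For each $x$, with probability at least $9/10$, every $\epsilon\ge0$ and every $b$ with $\|b-Bx\|_2\le\epsilon$ give*

$$\|x-\hat x\|_2\le C\left[\left(\frac{\log(en/m)}m\right)^\beta+\frac{\lambda^{5/2}d^{1-\beta}}m\right]\sigma_k(x)_p+C\lambda^{3/2}\epsilon. \tag{15}$$

*Proof.* If $d>k$, replace $k$ by $\lceil l/2\rceil$. This does not increase $\sigma_k(x)_p$, and it changes $d$ and $\lambda$ only by bounded factors. So assume $d\le k$. Write $\sigma=\sigma_k(x)_p$.

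*Step 1. Constructing the matrices.* Put

$$r=\lceil d/8\rceil,\qquad l_2=\lfloor d/4\rfloor,\qquad l_1=l-l_2,\qquad N=\lceil C_*k^2/d\rceil,$$

where $C_*$ is a large absolute constant. Take a hash $h:[n]\to[N]$ and random signs $\omega_i$. Let $H$ be the $N\times n$ matrix whose $i$th column is $\omega_ie_{h(i)}$. Define

$$B=\begin{pmatrix}G_1H\\G_2\end{pmatrix},$$

where $G_j$ has $l_j$ rows and independent $N(0,1/l_j)$ entries. The block $G_2$ is absent if $l_2=0$. Then $\mathbb E\|Bz\|_2^2\le2\|z\|_2^2$. Split $b=(b_1,b_2)$ in the same way.

For constants $c'$ and $C'$, set

$$K=\frac{c'm}{\log(en/m)},\qquad\delta=K^{-\beta}+\frac{C'\lambda^{5/2}d^{1-\beta}}m.$$

The matrix $A$ has two groups of rows. The first applies Proposition 1 to $x$, with parameters $K$ and $\delta$. The second applies Proposition 2 to $v=Hx$, with accuracy $\delta/\sqrt\lambda$; its rows are composed with $H$. Since $k/r\asymp\lambda$ and $k^{1-\beta}\le\lambda^{5/2}d^{1-\beta}$, the total number of rows is at most

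$$C\left[K\log(e+n/K)+l\lambda^2\log(2\lambda)+\lambda^{5/2}d^{1-\beta}/\delta\right].$$

Choose $c'$ small, and then $C'$ and $C_0$ large. By (4), this number is at most $m$, and $K\ge k$. Fill any remaining rows with zeros.

Once the signs are known, the decoder will be linear in $b$. We first treat $b=Bx$.

*Step 2. Recovering $Hx$.* The $k$ largest entries of $x$ occupy at most $k$ buckets. Since $p\le1$, it follows that $\sigma_k(v)_p\le\sigma$. Proposition 2 gives a subspace $W$ with

$$\operatorname{dist}(v,W)\le C\delta\sigma/\sqrt\lambda,\qquad l_1-\dim W+1\ge d-\lfloor d/4\rfloor-2\lceil d/8\rceil+2>d/2.$$

Let $\hat v$ be the least squares solution of $G_1z=b_1$ in $W$. By Lemma 4,

$$\|\hat v-v\|_2\le C\delta\sigma, \tag{16}$$

and the map $b_1\mapsto\hat v$ has norm at most $C\lambda$.

*Step 3. Inverting the hash.* Proposition 1 gives $(S,u)$, independent of $H$, with

$$x=x_S+tu+f,\qquad\|f\|_2\le C\delta\sigma,$$

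for some scalar $t$ and some $f\in\mathbb R^{S^c}$. Condition on $(S,u)$. Let $S_1$ contain the elements of $S$ that share no bucket with another element of $S$. Put $S_2=S\setminus S_1$ and $F=[N]\setminus h(S)$. Direct computation gives

$$\mathbb E|S_2|\le\frac{|S|^2}N,\qquad\mathbb E\|Hf\|_2^2=\|f\|_2^2,\qquad\mathbb E\|(Hu)_{F^c}\|_2^2\le\frac{|S|}N\|u\|_2^2.$$

Moreover, $\|Hu\|_2^2$ has mean $\|u\|_2^2$ and variance at most $2\|u\|_2^4/N$. For large $C_*$, with probability at least $1-2\theta$,

$$|S_2|<d/8,\qquad\|Hf\|_2\le C\|f\|_2,\qquad\|Hu\|_2\le2\|u\|_2,\qquad\|(Hu)_F\|_2\ge\tfrac12\|u\|_2. \tag{17}$$

For $z\in\mathbb R^N$, let $t(z)=\langle z_F,(Hu)_F\rangle/\|(Hu)_F\|_2^2$, with $t(z)=0$ if the denominator vanishes. Define a linear map into $V=\mathbb R^S+\mathbb Ru$ by

$$\mathcal Rz=t(z)u+\sum_{i\in S_1}\omega_i\big(z-t(z)Hu\big)_{h(i)}e_i.$$

By (17), $\|\mathcal R\|_{2\to2}\le7$ and $\mathcal RH(x_S+tu)=x_{S_1}+tu$. Hence $\tilde x=\mathcal R\hat v$ satisfies

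$$x-\tilde x=x_{S_2}+f-\mathcal R(Hf+\hat v-v).$$

Together with (16), this gives

$$\operatorname{dist}(x-\tilde x,\mathbb R^{S_2})\le C\delta\sigma. \tag{18}$$

*Step 4. Resolving the collisions and the noise.* If $S_2=\emptyset$, put $\hat x=\tilde x$. Otherwise, add to $\tilde x$ the least squares solution of $G_2z=b_2-G_2\tilde x$ in $\mathbb R^{S_2}$. By (17), $2|S_2|\le l_2$. The set $S_2$ and the vector $x-\tilde x$ are independent of $G_2$. Lemma 4 applies with $\mu\le2$, and (18) yields $\|x-\hat x\|_2\le C\delta\sigma$.

It remains to bound the linear map $b\mapsto\hat x$. The map $b_1\mapsto\tilde x$ takes values in $V$ and has norm at most $C\lambda$. If $S_2\ne\emptyset$, then $l_2\ge d/8$. The expected norm of $G_2|_V$ is then at most $1+\sqrt{\dim V/l_2}\le C\sqrt\lambda$, so this norm is at most $C\sqrt\lambda$ with probability at least $1-\theta$. The last least squares map has bounded norm by Lemma 4. Thus $b\mapsto\hat x$ has norm at most $C\lambda^{3/2}$, which proves (15).

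The exceptional probabilities sum to at most $9\theta<1/10$. The decoder uses only counting, sorting and least squares, so it takes polynomially many arithmetic operations. □

The two theorems give the order of the stability constant.

**Corollary 1.** *Let $0<p\le1$, $p\ne2/3$ and $l>k$, and assume (4). Then (5) holds.*

*Proof.* Condition (4) implies $l\le n/2$ and $l\lambda\le m$. Also $\lambda^{5/2}d^{1-\beta}=l^{5/2}d^{-1-1/p}$. Apply Theorem 1(ii), Theorem 1(iii) and Theorem 2. □

**Remark 1.** The assumption $p\ne2/3$ is used only in Step 4 of Lemma 2. At $p=2/3$, the count (8) gains the term $C\delta^{-1}(J+1)^4$. This term is absorbed in Proposition 2, and it is $O(\delta^{-1}\log^4m)$ in our use of Proposition 1. The lower bound in (5) therefore still holds, and the upper bound holds with the extra term $(\log m)^4/m$.

## 4. Conclusions

We have found the order of the best nonuniform stability constant for model (2), for $0<p\le1$ with $p\ne2/3$, in the range (4). The two kinds of measurement have different roles. The linear measurements set the sparsity that can be recovered exactly, and one spare linear measurement supplies the scale of the remaining entries. The signs then set the stability constant. For $l\ge2k$, its decay in $m$ changes at $p=2/3$ from the Gelfand width rate to the rate $1/m$.

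Several questions remain. We have not determined the logarithmic factor at $p=2/3$, the constant for $m$ outside the range (4), or the best dependence of $C_2$ on $\lambda$. Our construction uses designed matrices and exact signs. It would be useful to know what survives when signs are corrupted, and whether $l_1$- or $l_p$-minimization under the constraints (2) can attain (5).
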